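\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Dfn}{Definition}[section]
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\G{{\mathcal G}}
\def\U{{\mathbf U}}

\title{\bf Sharp error rates for the splitting method in Lloyd quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting method builds quantization grids level by level: a random point is added to the current grid and Lloyd's algorithm is restarted. For a density $\rho$ on $\R^d$, the recommended law of the new point has density proportional to $\rho^{d/(d+2)}$. We find the exact worst-case exponent of the resulting distortion over densities in $L^p([0,1]^d)$, $1<p\le\infty$. Zador's rate $N^{-2/d}$ holds throughout this class if and only if $d\ge3$ and $p\ge d^2/(d^2-4)$, or $d=2$ and $p=\infty$. In all other cases we construct a density with full support on which the method almost surely loses a power of $N$, whatever the number of Lloyd iterations. For Gaussian laws, the mean distortion is asymptotically within a factor $(1+2/d)^{1+2/d}$ of the optimum. For positive continuous densities on a compact interval, with Lloyd's algorithm run to its limit at every level, the recommended law attains Zador's constant. We construct such densities, H\"older of every order below $1$, for which no other positive continuous insertion density does so. No Lipschitz example exists.
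\end{abstract}

\section{Introduction}

Let $\mu$ be a probability distribution on $\R^d$ with a density $\rho$ and a finite second moment. A {\em grid} is a finite set $\Gamma\subset\R^d$, whose elements are called {\em generators}. Its {\em distortion} is
\[
\G(\Gamma)=\int{\rm dist}(\xi,\Gamma)^2\,\mu(d\xi).
\]
The Lloyd map $T$ sends each generator $x$ to the $\mu$-centroid $x^*$ of its Voronoi cell $C_x$, with $x^*=x$ if $\mu(C_x)=0$. Its fixed points are the {\em stationary} grids. The parallel axis theorem gives the classical inequality
\begin{equation}\label{eq:drop}
\G(\Gamma)-\G(T\Gamma)\ \ge\ \sum_{x\in\Gamma}\mu(C_x)\,|x^*-x|^2 .
\end{equation}

Let $e_N^2$ be the least distortion of a grid of size at most $N$. If $\mu$ has a moment of some order greater than $2$, Zador's theorem \cite[Theorem 6.2]{GL} states that
\begin{equation}\label{eq:zador}
N^{2/d}e_N^2\longrightarrow Q(\mu)=J_d\Big(\int\rho^{\frac d{d+2}}\Big)^{\frac{d+2}d}.
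\end{equation}
Here $J_1=\frac1{12}$ and $J_d\ge\frac d{d+2}\,\omega_d^{-2/d}$, where $\omega_d$ is the volume of the unit ball \cite[Section 8]{GL}.

Pag\`es and Yu \cite{PY} study Lloyd's algorithm started from an optimal grid of size $N-1$ together with one new point. When $\mu$ has convex support, they show that the iterates stay bounded and that their limit points are stationary grids of full size. For the new point they suggest sampling from $\mu$ or, as a more efficient choice, from the law $\mu_d$ whose density is proportional to $\rho^{d/(d+2)}$. In practice the optimal grid of size $N-1$ is replaced by the output of the previous level, which gives the following procedure.

\medskip
\noindent{\bf Algorithm 1 (Splitting method)}:

\smallskip
\noindent$\rhd$ {\em Inputs}: the distribution $\mu$, and independent points $Y_1,Y_2,\dots$ drawn from an {\em insertion law} $\nu$ with a density $g$ and a finite second moment. Set $\Gamma_0=\emptyset$.

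\smallskip
\noindent$\rhd$ {\em Pseudo-script}: at level $N\ge1$,
\begin{enumerate}
\item form the grid $\Gamma_{N-1}\cup\{Y_N\}$;
\item apply $k_N\in\{0,1,\dots,\infty\}$ Lloyd steps to it and call the result $\Gamma_N$. If $k_N=\infty$, the result is any limit point of the iterates, viewed as tuples. This choice is allowed whenever a limit point exists.
\end{enumerate}

As observed in \cite[Section 3]{PY}, these grids need not be optimal. We ask how far from optimal they can be.

The convergence theory of Lloyd's algorithm \cite{EJR,PY,PCP} concerns a fixed level and does not answer this question. Two neighbouring procedures have been analyzed as $N\to\infty$. The case $k_N\equiv0$ is {\em random quantization}. There the asymptotic constant is known under integrability or regularity conditions, and it is minimized by $\nu=\mu_d$; see \cite[Section 9]{GL} and \cite{Co,Yk}, and see \cite{PZ} for finite $N$. In {\em greedy quantization} the new point is chosen optimally and the old ones never move; it is rate optimal under broad conditions \cite{LP,ELP}. We know of no asymptotic error bounds for Algorithm 1 itself. The difficulty, especially for lower bounds, is that infinitely many Lloyd steps may carry generators across the support and repair a poor allocation. On an interval with a positive Lipschitz density, this repair is in fact complete.

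\medskip
Section \ref{sec:2} determines, in every dimension, the worst-case exponent for $\nu=\mu_d$ over $L^p$ densities on the cube, $p>1$. It also bounds the constant for regular distributions such as Gaussian ones. Section \ref{sec:3} treats positive continuous densities on an interval, where we obtain a bound on the constant and an example attaining it. The Appendix deals with Lipschitz densities.

\medskip
\noindent{\sc Notations:} $\bullet$ $\U=[0,1]^d$. When $\mu(\U)=1$, Voronoi cells are taken inside $\U$.

\noindent$\bullet$ $B(\xi,t)$ is the closed Euclidean ball and $\lambda_d$ is Lebesgue measure.

\noindent$\bullet$ $C$ denotes a finite constant which may change from line to line.

\section{Error analysis of the splitting method in any dimension}\label{sec:2}

\subsection{The main result}

\begin{Dfn}
A {\em splitting sequence} is a sequence $(\Gamma_N)$ produced by Algorithm 1. The numbers $k_N$ and the limit points may be random, provided $Y_{N+1}$ is independent of the history up to level $N$. The sequence is {\em complete} if $k_N=\infty$ for all $N$. Its {\em run} is the whole succession of insertions, Lloyd steps and passages to the limit.
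\end{Dfn}

Generators keep their labels along a run. By \eqref{eq:drop} and the continuity of $\G$, the distortion never increases along a run. We use one result from \cite{EJR} and \cite[Theorem 2.1(a)]{PY}: if $\mu(\U)=1$ and $\rho>0$ a.e.\ on $\U$, every limit point of the Lloyd iterates of $N$ distinct points of $\U$ is a stationary grid of $N$ distinct points.

For $1<p\le\infty$ set
\[
\beta=\beta(d,p)=\frac{(d+2)(p-1)}{(d+2)p-d},\qquad \beta(d,\infty)=1 .
\]

\begin{Thm}\label{thm:main}
Let $d\ge1$ and $1<p\le\infty$.

\smallskip
\noindent$(a)$ {\em Upper bound.} Assume $\mu(\U)=1$. If $\rho\in L^p$ and $\nu=\mu_d$, every splitting sequence satisfies
\[
\E\,\G(\Gamma_N)=O\big(N^{-\min(\beta,\,2/d)}\big).
\]
If instead $\nu=\mu$ and $d\ge2$, then $\E\,\G(\Gamma_N)=O(N^{-2/d})$ for every density $\rho$ on $\U$.

\smallskip
\noindent$(b)$ {\em Lower bound.} Assume $\beta<2/d$. There are a density $\rho\in L^p(\U)$, positive on $\U\setminus\{0\}$, and a constant $C$ such that every splitting sequence with $\nu=\mu_d$ satisfies almost surely
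\[
\G(\Gamma_N)\ \ge\ N^{-\beta}e^{-C\sqrt{\log N}}\qquad\text{for all large }N .
\]

\noindent$(c)$ {\em Regular distributions.} Let $\mu$ be a nondegenerate Gaussian law, or let its support be a convex body on which $\rho$ is bounded away from $0$. Every splitting sequence with $\nu=\mu_d$ satisfies
\[
\limsup_N\frac{\E\,\G(\Gamma_N)}{e_N^2}\ \le\ \Big(1+\frac2d\Big)^{1+\frac2d}.
\]
\end{Thm}

\noindent{\bf Remarks.} $\bullet$ By $(b)$ and \eqref{eq:zador}, the exponent in $(a)$ is the best possible for every $(d,p)$. One has $\beta\ge2/d$ exactly when $d\ge3$ and $p\ge d^2/(d^2-4)$, or $d=2$ and $p=\infty$.

\smallskip
\noindent$\bullet$ The distribution in $(b)$ has compact convex support and charges no hyperplane, so the convergence theorem of \cite{PY} applies at every level. Nevertheless $\G(\Gamma_N)/e_N^2$ grows like a power of $N$. In particular the splitting condition $\G(\Gamma_{N-1}\cup\{Y_N\})\le e_{N-1}^2$ of \cite[Theorem 2.1(b)]{PY} fails at all large levels.

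\smallskip
\noindent$\bullet$ For $d\ge2$, the law $\mu_d$ is polynomially worse than $\mu$ on this example. Since $k_N\equiv0$ is allowed, the optimality of $\mu_d$ for random quantization, recalled in \cite[Section 2.2]{PY}, requires more than a moment condition.

\smallskip
\noindent$\bullet$ The factor in $(c)$ equals $4$ for $d=2$, is less than $1.25$ for $d=10$, and tends to $1$ as $d\to\infty$.

\subsection{Upper bounds: the gain from one random point}

Averaging the gain from one extra point over its position is a familiar device; see \cite[Lemma 3.2]{PS} and \cite{LP,ELP}. We use a form of it which is linear in the distortion. For real $k\ge1$ set
\[
\Psi_k(\xi)=\int_0^\infty2t\,\big(1-k\nu(B(\xi,t))\big)_+\,dt,\qquad D_k=\int\Psi_k\,d\mu .
\]
The function $\Psi_k$ is the squared distance to the measure $\nu$, with mass parameter $1/k$, in the sense of \cite{CCM}.

\begin{Lem}\label{lem:rec}
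$(a)$ For every nonempty grid $\Gamma$, every $k\ge1$ and $Y\sim\nu$,
\[
\E\,\G(\Gamma\cup\{Y\})\le\Big(1-\frac1k\Big)\G(\Gamma)+\frac{D_k}k .
\]
$(b)$ Let $\alpha,A>0$. Assume that nonnegative real numbers $a_N$ satisfy $a_{N+1}\le(1-\frac1k)a_N+Ak^{-1-\alpha}$ for all $N\ge1$ and all real $k\ge k_0$. Then $\limsup_NN^\alpha a_N\le(1+\alpha)^{1+\alpha}A$.

\smallskip
\noindent Consequently, every splitting sequence satisfies, for every $\alpha>0$,
\begin{equation}\label{eq:transfer}
\limsup_NN^\alpha\,\E\,\G(\Gamma_N)\le(1+\alpha)^{1+\alpha}\limsup_{k\to\infty}k^\alpha D_k .
\end{equation}
\end{Lem}

\noindent{\bf Proof.} $(a)$ With $r={\rm dist}(\xi,\Gamma)$ we have
\[
\E\min(r^2,|\xi-Y|^2)=\int_0^r2t\,\big(1-\nu(B(\xi,t))\big)\,dt .
\]
Use the inequality $1-v\le(1-\frac1k)+\frac1k(1-kv)_+$ and integrate against $\mu$.

$(b)$ Take $k=N/(1+\alpha)$. Since $1-\frac{1+\alpha}N\le(1-\frac1N)^{1+\alpha}$, we get for large $N$
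\[
N^{1+\alpha}a_{N+1}\le(N-1)^{1+\alpha}a_N+(1+\alpha)^{1+\alpha}A,
\]
and it remains to sum over $N$.

Finally $\G(\Gamma_{N+1})\le\G(\Gamma_N\cup\{Y_{N+1}\})$ and $\E\,\G(\Gamma_1)<\infty$. So \eqref{eq:transfer} follows by taking $a_N=\E\,\G(\Gamma_N)$. \hfill$\Box$

\begin{Pro}\label{pro:D}
$(a)$ Assume $\mu(\U)=1$. If $\rho\in L^p$ and $\nu=\mu_d$, then $D_k=O(k^{-\min(\beta,2/d)})$. If $\nu=\mu$ and $d\ge2$, then $D_k=O(k^{-2/d})$.

\smallskip
\noindent$(b)$ Assume that $\nu(B(0,R))>0$ for some $R$, and that
\[
\int g_*^{-2/d}\,d\mu<\infty,\qquad\text{where}\quad g_*(\xi)=\inf_{0<t\le R+|\xi|}t^{-d}\,\nu(B(\xi,t)).
\]
Then $k^{2/d}D_k\to\frac d{d+2}\,\omega_d^{-2/d}\int g^{-2/d}\,d\mu$.
\end{Pro}

\noindent{\bf Proof.} $(a)$ For $k>1$ and $\xi\in\U$, let $r(\xi)\in(0,\sqrt d]$ be the largest $t$ such that $\nu(B(\xi,t))\le1/k$. The function $r$ is $1$-Lipschitz and $\Psi_k\le r^2$. By Besicovitch's covering theorem, $\U$ is covered by countably many balls $B_i=B(\xi_i,r_i)$, $r_i=r(\xi_i)$, whose overlap is bounded in terms of $d$. Hence
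\[
\sum_ir_i^{s}\le C\quad\text{for each fixed }s\ge d,\qquad D_k\le4\sum_ir_i^2\,\mu(B_i).
\]

Let $\nu=\mu_d$. Lowering $p$ if necessary, we may assume $\beta\le2/d$. If $p=\infty$, then $d\le2$ and $\mu(B_i)\le C\nu(B_i)\le C/k$, which gives the claim. If $p<\infty$, then $\beta\frac d{d+2}+(1-\beta)p=1$, and H\"older's inequality gives $\mu(B_i)\le Ck^{-\beta}\big(\int_{B_i}\rho^p\big)^{1-\beta}$. A second use of H\"older's inequality yields
\[
D_k\le Ck^{-\beta}\Big(\sum_ir_i^{2/\beta}\Big)^{\beta}\Big(\sum_i\int_{B_i}\rho^p\Big)^{1-\beta}\le Ck^{-\beta}.
\]
If $\nu=\mu$ and $d\ge2$, argue in the same way from $\mu(B_i)\le k^{-2/d}\mu(B_i)^{1-2/d}$.

$(b)$ We have
\[
k^{2/d}\Psi_k(\xi)=\int_0^\infty2s\,\big(1-k\nu(B(\xi,sk^{-1/d}))\big)_+\,ds .
\]
Once $k\nu(B(0,R))\ge1$, the integrand vanishes for $sk^{-1/d}>R+|\xi|$. It is then bounded by $2s(1-g_*(\xi)s^d)_+$, whose integral in $s$ is at most $g_*(\xi)^{-2/d}$. At Lebesgue points of $g$ it converges to $2s(1-\omega_dg(\xi)s^d)_+$, whose integral is $\frac d{d+2}(\omega_dg(\xi))^{-2/d}$. Dominated convergence concludes. \hfill$\Box$

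\subsection{Lower bounds: walls inside a convex support}

The example will have clouds of small cubes accumulating at a corner of $\U$, each with little $\mu_d$-mass. We must prevent Lloyd's algorithm from bringing generators to them, although the support has no gaps. The next lemma shows that a large enough drop of the density acts as a wall for a bounded number of generators, however many steps are taken. Its second step is a quantitative relative of the non-degeneracy arguments of \cite{EJR,PY}.

The Lloyd map is unchanged when the density is multiplied by a constant. We therefore work with an unnormalized density $f$, and write $\G_f$ for the corresponding distortion. Let $u(\xi)$ be the sum of the coordinates of $\xi$. This function is $\sqrt d$-Lipschitz and maps $\U$ onto $[0,d]$.

\begin{Lem}[Wall]\label{lem:wall}
Let $0<t\le d/2$, $0<\delta\le1\le A$ and $n\ge1$. There is $\delta'=\delta'(d,t,\delta,A,n)\in(0,\delta]$ with the following property. Let $f>0$ a.e.\ on $\U$, with $\int_\U f\le2$ and $\delta\le f\le A$ on $\{u\ge t\}$. Consider a stretch of a run with at most $n$ generators, throughout which
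\begin{equation}\label{eq:shield}
f\le\delta'\ \text{ on }C_y\cap\{u<t\},\quad\text{for every generator $y$ with }u(y)\ge t/2 .
\end{equation}
Then a generator which lies in $\{u\ge2t\}$ at some moment of the stretch lies in $\{u>t\}$ at all later moments of the stretch.
\end{Lem}

\noindent{\bf Proof.} Call $u-t$ the {\em height}. Define
\[
\varphi(s)=\frac{\delta s}{4A}\Big(\frac s{2d}\Big)^d,\qquad \eta_n=\frac t2,\qquad \eta_{i-1}=\frac{\delta\eta_i}{256}\Big(\frac{\eta_i}{32d}\Big)^d\quad(1\le i\le n).
\]
The function $\varphi$ is increasing and $\varphi(s)<s$ on $(0,d]$. Let $\varphi^m$ be its $m$-th iterate, and set
\[
b=\Big\lceil\frac{d^2}{4\eta_0^2}\Big\rceil,\qquad \delta'=\min\Big(\delta,\ \frac{2\eta_0}d,\ \frac{A\,\varphi^{b+1}(\eta_0)}d\Big).
\]

\noindent{\sc Step 1.} {\em If a generator $x$ has height at least $s>0$ and $d\delta'\le A\varphi(s)$, then $x^*$ has height at least $\varphi(s)$.}

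By convexity, $C_x$ contains $x+\frac s{2d}(C_x-x)$, on which the height is at least $s/2$. With \eqref{eq:shield} this gives
\[
\int_{C_x}(u-t)f\ \ge\ \Big(\delta\,\frac s2\Big(\frac s{2d}\Big)^d-d\delta'\Big)\lambda_d(C_x)\ \ge\ A\varphi(s)\,\lambda_d(C_x).
\]
Since $\int_{C_x}f\le A\lambda_d(C_x)$, the claim follows.

\smallskip
\noindent{\sc Step 2.} {\em Call a Lloyd step {\em costly} if it starts from a grid having a generator $x$ of height in $(0,\eta_0]$. The stretch contains at most $b$ costly steps.}

Such a grid has at most $n-1$ other generators. So for some $i\in\{1,\dots,n\}$, no generator has a height whose absolute value lies in $(\eta_{i-1},\eta_i]$. Let $S$ be the set of generators with $|u-t|\le\eta_{i-1}$. Generators outside $S$ are at distance more than $\eta_i/(2\sqrt d)$ from $x$. The cube
\[
V=x+\frac{\eta_i}{4d}\Big(\big[\tfrac78,1\big]^d-x\Big)\subset\U
\]
lies within distance $\eta_i/(4\sqrt d)$ of $x$, so it is covered by the cells of $S$. Its volume is $(\eta_i/32d)^d$. Since $t<u(x)\le3d/4$, the height is at least $\eta_i/32$ on $V$. Thus $\int_V(u-t)f\ge8\eta_{i-1}$. Write $m_y=\int_{C_y}f$. Condition \eqref{eq:shield} applies to every $y\in S$, whence
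\[
\sum_{y\in S}m_y\big(u(y^*)-u(y)\big)=\sum_{y\in S}\int_{C_y}(u-t)f-\sum_{y\in S}m_y\big(u(y)-t\big)\ \ge\ 8\eta_{i-1}-d\delta'-2\eta_{i-1}\ \ge\ 4\eta_0 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:drop}, the step lowers $\G_f$ by at least $8\eta_0^2/d$. As $\G_f\le2d$ and $\G_f$ never increases, the claim follows.

\smallskip
\noindent{\sc Step 3.} Follow a generator whose height is initially at least $t>\eta_0$. We claim that its height is at least $\varphi^{m+1}(\eta_0)$, where $m\le b$ is the number of costly steps made since then.

If its height exceeds $\eta_0$, Step 1 shows that it is at least $\varphi(\eta_0)$ after the next Lloyd step. Otherwise that step is costly, so $m+1\le b$, and Step 1 with $s=\varphi^{m+1}(\eta_0)$ gives a height at least $\varphi^{m+2}(\eta_0)$. Insertions and passages to the limit also preserve the claim. Hence the height stays positive. \hfill$\Box$

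\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}.} $(a)$ Combine \eqref{eq:transfer} with Proposition \ref{pro:D}$(a)$.

\smallskip
\noindent$(b)$ {\sc Step 1} ({\em The density}). Set $K=8/\beta$ and
\[
\sigma_j=25^{-j},\quad t_j=12d\sigma_j,\quad M_j=2^{-j}e^{-\beta j^2},\quad N_j=\big\lceil e^{j^2+Kj}\big\rceil,\quad L_j=\big\lceil e^{(K+4)j}\big\rceil .
\]
Define $H_j$ and $v_j$ by
\[
H_jv_j=M_j,\qquad H_j^{\frac d{d+2}}v_j=e^{-j^2}.
\]
Then $H_j=(M_je^{j^2})^{(d+2)/2}$, and $v_j\le2^{jd/2}e^{-j^2}$ because $\beta\le1$. Fix $j_0\ge1$ such that $v_j\le(\sigma_j/2)^d$ for all $j\ge j_0$.

For $j\ge j_0$, divide the cube $[\sigma_j,2\sigma_j]^d$ into $L_j^d$ equal subcubes. In each of them place a concentric cube of volume $v_j/L_j^d$; its side is at most half that of the subcube. The {\em cloud} $S_j$ is the union of these small cubes. Note that
\begin{equation}\label{eq:place}
S_i\subset[0,2\sigma_j]^d\subset\{u<t_j\}\quad(i\ge j),\qquad S_i\subset\{u>2t_j\}\quad(i<j).
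\end{equation}
Put $A_j=1+\max_{1\le i\le j}H_i$, $\delta_1=e^{-3}$ and
\[
\delta_{j+1}=\min\big(\delta'(d,t_j,\delta_j,A_j,N_{j+1}),\ e^{-3(j+1)^2}\big).
\]
On $\U$ define
\[
f=\sum_{j\ge j_0}H_j\mathbf 1_{S_j}+\sum_{j\ge1}\delta_j\mathbf 1_{\{t_j\le u<t_{j-1}\}},\qquad \rho=f\Big/\!\int_\U f .
\]
Then $f>0$ off the origin, $\int_\U f\le2$, and $\delta_j\le f\le A_j$ on $\{u\ge t_j\}$.

If $p=\infty$, then $H_j\le1$. If $p<\infty$, put $q=(d+2)(p-1)/2$. Then $\beta=q/(1+q)$, so that
\[
H_j^pv_j=M_j\big(M_je^{j^2}\big)^q=2^{-j(1+q)}.
\]
In both cases $\rho\in L^p$. Since $\delta_j^{d/(d+2)}\le e^{-j^2}$, we also get from \eqref{eq:place}
\begin{equation}\label{eq:numass}
\mu_d(u<2t_j)\le Ce^{-j^2}.
\end{equation}

\noindent{\sc Step 2} ({\em Two almost sure estimates}). Let $W_j$ be the number of indices $n\le N_{j+1}$ with $u(Y_n)<2t_j$. By \eqref{eq:numass}, $\E W_j\le Ce^{(K+2)j}$. By part $(a)$,
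\[
\frac{\E\,\G_f(\Gamma_{N_j})}{M_j\sigma_j^2}\le C\big(1250\,e^{-8}\big)^j\le C2^{-j}.
\]
Markov's inequality and the Borel--Cantelli lemma show that almost surely, for all large $j$,
\begin{equation}\label{eq:BC}
\G_f(\Gamma_{N_j})<M_j\sigma_j^2,\qquad W_j\le e^{(K+3)j}.
\end{equation}

\noindent{\sc Step 3} ({\em The $j$-th wall holds from level $N_j$ to level $N_{j+1}$}). Let $j\ge j_0$ satisfy \eqref{eq:BC}. From $\Gamma_{N_j}$ onwards, every grid of the run has $\G_f<M_j\sigma_j^2$, hence a generator within distance $\sigma_j$ of $S_j$. Every point of $[0,2\sigma_j]^d$ is then within distance $3\sqrt d\,\sigma_j$ of the grid. So a generator $y$ whose cell meets this cube satisfies
\[
u(y)\le2d\sigma_j+3d\sigma_j<t_j/2 .
\]
On $\{u<t_j\}\setminus[0,2\sigma_j]^d$ we have $f\le\delta_{j+1}$. Thus \eqref{eq:shield} holds with $t=t_j$, and Lemma \ref{lem:wall} applies to the stretch from $\Gamma_{N_j}$ to $\Gamma_{N_{j+1}}$.

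\smallskip
\noindent{\sc Step 4} ({\em Counting}). Let $n_j$ be the largest number of generators of $\Gamma_N$ in $\{u\le t_j\}$, over $N_j\le N\le N_{j+1}$. By Step 3, such a generator either was inserted in $\{u<2t_j\}$ after level $N_j$, or lay in $\{u<2t_j\}\subset\{u\le t_{j-1}\}$ in the grid $\Gamma_{N_j}$. Therefore $n_j\le n_{j-1}+W_j$ for large $j$. By \eqref{eq:BC}, almost surely $n_j\le L_j/2$ for large $j$.

For such $j$ and $N_j\le N\le N_{j+1}$, at least half of the $L_j^d$ subcubes have no generator in their interior. The small cube in each of these is at distance at least $\sigma_j/(4L_j)$ from $\Gamma_N$. Hence
\[
2\,\G(\Gamma_N)\ \ge\ \G_f(\Gamma_N)\ \ge\ \frac{M_j}2\Big(\frac{\sigma_j}{4L_j}\Big)^2\ \ge\ e^{-\beta j^2-Cj}.
\]
Since $j^2\le\log N$, this proves $(b)$.

\smallskip
\noindent$(c)$ We check the assumption of Proposition \ref{pro:D}$(b)$. In the case of a convex body, $g$ is bounded away from $0$ on the support, and so is $g_*$.

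In the Gaussian case, translate so that the mean is $0$ and take $R=1$. For $|\xi|\ge1$, the ellipsoid $\{g\ge g(\xi)\}$ contains $\xi$ and $B(0,c|\xi|)$, where $c\in(0,1]$ depends only on the covariance. By convexity, its intersection with $B(\xi,t)$ contains a ball of radius $ct/2$ whenever $t\le2|\xi|$. Thus $g_*\ge c'g$ for some $c'>0$, the case $|\xi|\le1$ being clear.

In both cases $\int g^{-2/d}d\mu=\big(\int\rho^{d/(d+2)}\big)^{(d+2)/d}<\infty$. Proposition \ref{pro:D}$(b)$ and the lower bound on $J_d$ give $\lim_kk^{2/d}D_k\le Q(\mu)$. We conclude by \eqref{eq:transfer} and \eqref{eq:zador}. \hfill$\Box$

\section{The exact constant on an interval}\label{sec:3}

\subsection{Which insertion laws reach Zador's constant}

The upper bounds above use only that Lloyd's steps do no harm. In dimension one their benefit can be computed. Throughout this section, $\rho$ and $g$ are positive continuous probability densities on $[0,1]$. Bennett's integral \cite{Be} is
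\[
\mathcal B(\rho,g)=\frac1{12}\int_0^1\frac{\rho}{g^2}.
\]
By H\"older's inequality $\mathcal B(\rho,g)\ge Q(\mu)$, with equality if and only if $\nu=\mu_1$.

\begin{Thm}\label{thm:line}
$(a)$ Every complete splitting sequence satisfies
\[
\limsup_NN^2\,\E\,\G(\Gamma_N)\le\mathcal B(\rho,g).
\]
If $\nu=\mu_1$, then $N^2\G(\Gamma_N)\to Q(\mu)$ in $L^1(\P)$.

\smallskip
\noindent$(b)$ Let $\rho_0$ be a positive Lipschitz density on $[0,1]$ and let $\varepsilon>0$. There is a positive density $\rho$, H\"older continuous of every order below $1$, with $\|\rho-\rho_0\|_\infty\le\varepsilon$, which has the following property. For every positive continuous $g$ and every splitting sequence, almost surely
\[
\frac1N\sum_{x\in\Gamma_N}\delta_x\to\nu\ \text{ weakly},\qquad \liminf_NN^2\G(\Gamma_N)\ge\mathcal B(\rho,g).
\]
If the sequence is complete, then $N^2\G(\Gamma_N)\to\mathcal B(\rho,g)$ in $L^1(\P)$.

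\smallskip
\noindent$(c)$ If $\rho$ is Lipschitz, every complete splitting sequence satisfies $N^2\G(\Gamma_N)\to Q(\mu)$ almost surely, whatever $g$.
\end{Thm}

\noindent{\bf Remark.} For the density in $(b)$, the choice $\nu=\mu$ loses the factor $\int\rho^{-1}\big/\big(\int\rho^{1/3}\big)^3$. This is as large as we please for suitable $\rho_0$ and $\varepsilon$.

\subsection{The gain from one insertion followed by relaxation}

\begin{Pro}\label{pro:gain}
Let $0<c<2/\sqrt{\mathcal B(\rho,g)}$. There are an integer $\tau$ and $G_0>0$ such that every stationary grid $\Gamma\subset[0,1]$ with $\G(\Gamma)\le G_0$ satisfies, for $Y\sim\nu$,
\[
\G(\Gamma)-\E\,\G\big(T^\tau(\Gamma\cup\{Y\})\big)\ \ge\ c\,\G(\Gamma)^{3/2}.
\]
\end{Pro}

\noindent{\bf Proof.} {\sc Step 1} ({\em A model computation}). Take Lebesgue measure on $\R$ and the grid $\mathbb Z\cup\{s\}$, $0<s<1$. Write its gaps as $1+z_j$. Then $z_j\le0$, finitely many $z_j$ are nonzero, and $\sum z_j=-1$. A Lloyd step convolves $(z_j)$ with $(\frac14,\frac12,\frac14)$. After $\tau$ steps these three properties persist, and
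\[
\max_j|z_j|\le\varepsilon_\tau:=4^{-\tau}\tbinom{2\tau}\tau .
\]
A gap of length $\ell$ contributes $\ell^3/12$ to the distortion. In a large window there is one gap more than for $\mathbb Z$. So the gain with respect to $\mathbb Z$ is
\[
-\frac1{12}\Big(1+\sum_j\big((1+z_j)^3-1\big)\Big)=\frac16-\frac1{12}\sum_j(3z_j^2+z_j^3)\ \ge\ \frac16-\frac{\varepsilon_\tau}4 .
\]

\noindent{\sc Step 2} ({\em Stationary grids are locally regular}). Fix $\tau\ge1$. Let $\Gamma=\{x_1<\dots<x_N\}$ be stationary and put $\ell_i=x_{i+1}-x_i$. Below, $o(1)$ refers to $\G(\Gamma)\to0$ and is uniform in $\Gamma$, $i$ and $s$. In this limit all cells shrink and $N\to\infty$.

If $[x-a,x+b]$ is the cell of $x$, stationarity forces $a^2/b^2$ and $b^2/a^2$ to be at most the ratio of the maximum to the minimum of $\rho$ on that cell. Hence the ratios $\ell_i/\ell_{i-1}$, $2x_1/\ell_1$ and $2(1-x_N)/\ell_{N-1}$ are all $1+o(1)$. Any fixed number of consecutive cells therefore have asymptotically equal distortions. It follows that the first and last $\tau+1$ cells carry a vanishing share of the total. With $I=\{i:\tau<i<N-\tau\}$, we obtain
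\begin{equation}\label{eq:sum}
\sum_{i\in I}\rho(x_i)\ell_i^3=(12+o(1))\,\G(\Gamma).
\end{equation}

\noindent{\sc Step 3} ({\em Averaging}). Insert the point $x_i+s\ell_i$, with $i\in I$ and $0<s<1$. As $\Gamma$ is stationary, the next $\tau$ steps move only this point and $x_{i-\tau+1},\dots,x_{i+\tau}$. So the distortion changes only on $[x_{i-\tau},x_{i+\tau+1}]$.

Rescale this interval by $\xi\mapsto(\xi-x_i)/\ell_i$ and divide the density by $\rho(x_i)$. The old generators are then within $o(1)$ of consecutive integers. The density is $1+o(1)$, so the centroid of every subinterval is within $o(1)$ of its midpoint. Hence the $\tau$ steps agree with those of Step 1 up to $o(1)$, and the gain is at least $(\frac16-\frac{\varepsilon_\tau}4-o(1))\rho(x_i)\ell_i^3$.

The point $Y$ falls in the $i$-th gap with probability $(1+o(1))g(x_i)\ell_i$, and the gain is nonnegative wherever it falls. The mean gain is thus at least
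\[
\Big(\frac16-\frac{\varepsilon_\tau}4-o(1)\Big)\sum_{i\in I}g(x_i)\rho(x_i)\ell_i^4 .
\]
By H\"older's inequality and \eqref{eq:sum},
\[
\sum_{i\in I}g(x_i)\rho(x_i)\ell_i^4\ \ge\ \frac{\big(\sum_{i\in I}\rho(x_i)\ell_i^3\big)^{3/2}}{\big(\sum_{i\in I}\rho(x_i)g(x_i)^{-2}\ell_i\big)^{1/2}}=(12+o(1))\frac{\G(\Gamma)^{3/2}}{\sqrt{\mathcal B(\rho,g)}}.
\]
Since $\varepsilon_\tau\to0$, it suffices to choose $\tau$ large and then $G_0$ small. \hfill$\Box$

\subsection{Valves}

Lemma \ref{lem:wall} needs a very large drop of the density. On the line a small oscillation is enough, because the Lloyd map preserves order. The comparison argument below is in the spirit of Middleton's no-passing rule for pinned elastic chains \cite{Mi}.

\begin{Dfn}
A {\em right valve} at $a\in(0,1)$ is a sequence $1>w_0>w_1>\cdots$ tending to $a$ such that
\begin{equation}\label{eq:valve}
\int_{(w_j+w_{j+1})/2}^{(w_j+w_{j-1})/2}(\xi-w_j)\,\rho(\xi)\,d\xi\le0\qquad\text{for all }j\ge1 .
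\end{equation}
It is {\em strict} if all these inequalities are strict. A {\em left valve} is the mirror image of a right valve.
\end{Dfn}

Every tail of a valve is a valve, after renumbering.

\begin{Lem}\label{lem:valve}
Let $(w_j)$ be a right valve at $a$ and let $n_0\ge1$. Assume that from $\Gamma_{n_0}$ onwards, all gaps between consecutive generators of the run are at most $w_0-w_1$. Then for $N\ge n_0$,
\[
\#\big(\Gamma_N\cap(w_1,1]\big)\le n_0+\#\{n_0<n\le N:\ Y_n>a\}.
\]
\end{Lem}

\noindent{\bf Proof.} At each moment, list the generators as $y_1>y_2>\cdots$. Let $r$ be $n_0$ plus the number of points inserted in $(a,1]$ since level $n_0$. We show that
\begin{equation}\label{eq:inv}
y_{r+j}\le w_j\quad\text{for every $j\ge1$ such that $y_{r+j}$ exists.}
\end{equation}
Equivalently, $(w_j,1]$ contains at most $r+j-1$ generators. The case $j=1$ is the claim.

Initially \eqref{eq:inv} is vacuous. An insertion in $[0,a]$ changes none of these counts. An insertion in $(a,1]$ raises each count by at most one and raises $r$ by one. Passages to the limit preserve \eqref{eq:inv} too.

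Now consider a Lloyd step, and assume that $y_{r+1}$ exists. The bound on the gaps gives $y_r\le w_0$. So for each $j\ge1$, the right end of the cell of $y_{r+j}$ is at most $(w_j+w_{j-1})/2$. Its left end, which is $0$ for the last generator, is at most $(w_j+w_{j+1})/2$. The centroid of an interval is a nondecreasing function of both ends. Hence \eqref{eq:valve} gives $y_{r+j}^*\le w_j$. \hfill$\Box$

\begin{Pro}\label{pro:valves}
Let $\rho_0$ be a positive Lipschitz density on $[0,1]$ and $0<\varepsilon<\min\rho_0$. There is a density $\rho$, H\"older continuous of every order below $1$, with $\|\rho-\rho_0\|_\infty\le\varepsilon$, which has right valves at a dense set of points and left valves at a dense set of points.
\end{Pro}

\noindent{\bf Proof.} {\sc Step 1} ({\em One valve}). Let $\tilde\rho$ be a positive continuous density which is Lipschitz near $a\in(0,1)$. For large $j$ put $w_j=a+1/\log j$ and $\ell_j=w_j-w_{j+1}$. Then
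\[
\ell_j\sim\frac1{j\log^2j},\qquad 1\le\frac{\ell_{j-1}}{\ell_j}=1+O(1/j).
\]
For $\tilde\rho$, the integral in \eqref{eq:valve} equals $\tilde\rho(w_j)(\ell_{j-1}^2-\ell_j^2)/8+O(\ell_j^3)$. This is less than $A\ell_j^2/j$ for a constant $A$ and all large $j$. Given a large $j_1$, set
\[
\psi(\xi)=-\frac{2\pi A}j\,\sin\frac{2\pi(\xi-w_j)}{\ell_j}\qquad\text{if }|\xi-w_j|\le\frac{\ell_j}2,\ j\ge j_1,
\]
and $\psi=0$ elsewhere. The $j$-th piece lies in the $j$-th interval of \eqref{eq:valve}, has integral zero, and contributes $-A\ell_j^2/j$ to that inequality. Thus a tail of $(w_j)$ is a strict right valve for $\tilde\rho+\psi$.

The function $\psi$ is locally Lipschitz off $a$, and each piece vanishes at its ends. So for $\gamma<1$ its $C^\gamma$ norm is at most $C\sup_{j\ge j_1}j^{-1}\ell_j^{-\gamma}$. As $j_1\to\infty$, this norm tends to $0$ and the support of $\psi$ shrinks to $a$. Left valves are obtained by reflection.

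\smallskip
\noindent{\sc Step 2} ({\em Iteration}). Choose distinct points $a_1,a_2,\dots$ in $(0,1)$ such that $(a_{2n})$ and $(a_{2n+1})$ are both dense. Define $\rho_n=\rho_{n-1}+\psi_n$ by Step 1, creating at $a_n$ a strict right valve for even $n$ and a strict left valve for odd $n$. This is possible because $\rho_{n-1}$ is locally Lipschitz off $\{a_1,\dots,a_{n-1}\}$.

We keep the support of $\psi_n$ in a fixed closed neighbourhood of $a_n$ which avoids $a_1,\dots,a_{n-1}$. Then $\psi_n$ affects only finitely many inequalities of the earlier valves. We take $j_1$ so large that these remain strict and that $\|\psi_n\|_{C^{n/(n+1)}}\le\varepsilon2^{-n}$. The sequence $(\rho_n)$ converges in every $C^\gamma$, $\gamma<1$, to a positive density $\rho$. All the valve inequalities hold for $\rho$ in their non-strict form. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:line}.} We use the following fact twice. If $X_N\ge0$, $\liminf X_N\ge x$ a.s.\ and $\limsup\E X_N\le x$ for a constant $x$, then $X_N\to x$ in $L^1$. Indeed $\E(x-X_N)_+\to0$ by dominated convergence.

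\smallskip
\noindent$(a)$ Let $c$ and $G_0$ be as in Proposition \ref{pro:gain}. Write $G=\G(\Gamma_N)$, and let $\Delta$ be the conditional mean of $\G(\Gamma_N)-\G(\Gamma_{N+1})$ given the history up to level $N$. The grid $\Gamma_N$ is stationary. If $G\le G_0$, then for every $k>0$
\[
G-k\Delta\le G-kc\,G^{3/2}\le\frac4{27c^2k^2}.
\]
By Proposition \ref{pro:D}$(b)$ there is $k_1\ge1$ with $D_{k_1}\le G_0/2$. If $G>G_0$, Lemma \ref{lem:rec}$(a)$ gives $\Delta\ge G/(2k_1)$, so that $G-k\Delta\le0$ for $k\ge2k_1$. In both cases,
\[
G-\Delta\le\Big(1-\frac1k\Big)G+\frac4{27c^2}\,k^{-3}\qquad(k\ge2k_1).
\]
Take expectations and apply Lemma \ref{lem:rec}$(b)$ with $\alpha=2$. We get $\limsup N^2\E\,\G(\Gamma_N)\le4/c^2$. Letting $c$ increase to $2/\sqrt{\mathcal B(\rho,g)}$ proves the first claim. The second follows from $\G(\Gamma_N)\ge e_N^2$, \eqref{eq:zador} and the fact above.

\smallskip
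\noindent$(b)$ We may assume $\varepsilon<\min\rho_0$. Take $\rho$ from Proposition \ref{pro:valves}. By \eqref{eq:transfer}, Proposition \ref{pro:D}$(b)$ and monotonicity, the distortion tends to $0$ almost surely along the run. So does the largest gap, since a gap $\ell$ contributes at least $\ell^3\min\rho/12$.

Let $x\in(0,1)$ and let $a<x$ carry a right valve. Apply Lemma \ref{lem:valve} to a tail with $w_1<x$, and use the law of large numbers. Letting $a$ increase to $x$, we get
\[
\limsup_N\frac1N\#\big(\Gamma_N\cap[x,1]\big)\le\nu([x,1]).
\]
The left valves give the same bound for $[0,x]$. As there are countably many valves, these bounds hold for all $x$ on one event of probability one. The weak convergence follows.

Next, divide $[0,1]$ into intervals $J$ of equal length $h$. If $J$ contains $n_J$ generators, add its two ends to the grid. This leaves at most $n_J+1$ gaps in $J$, so by convexity $J$ contributes at least $h^3\min_J\rho\big/\big(12(n_J+1)^2\big)$ to the distortion. Since $n_J/N\to\nu(J)$,
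\[
\liminf_NN^2\G(\Gamma_N)\ge\frac1{12}\sum_J\frac{h^3\min_J\rho}{\nu(J)^2}.
\]
The right side tends to $\mathcal B(\rho,g)$ as $h\to0$. For complete sequences, $(a)$ and the fact above give convergence in $L^1$.

\smallskip
\noindent$(c)$ This follows from Proposition \ref{pro:lip} in the Appendix. \hfill$\Box$

\bigskip
\noindent{\bf Closing remarks.} For $d\ge2$ and regular densities we have located the asymptotic constant only between $Q(\mu)$ and $(1+2/d)^{1+2/d}Q(\mu)$. We do not know whether complete splitting sequences reach $Q(\mu)$, even for the uniform law on a square. The proof of Proposition \ref{pro:gain} relies on the fact that an inserted point spreads out in a chain, and we have no analogue of this for a planar grid.

\section{Appendix: Stationary grids of a Lipschitz density}

The $\rho^{1/3}$ law for stationary grids of smooth densities is classical; see Lloyd \cite{Ll}. We include a proof under the Lipschitz assumption, since this is what makes the regularity in Theorem \ref{thm:line}$(b)$ sharp on the H\"older scale.

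\begin{Pro}\label{pro:lip}
Let $\rho$ be a positive Lipschitz density on $[0,1]$, and let $\Gamma_N\subset[0,1]$ be stationary grids of size $N$. Then $N^2\G(\Gamma_N)\to Q(\mu)$.
\end{Pro}

\noindent{\bf Proof.} Put $\phi=\log\rho$ and let $[x-a,x+b]$ be the cell of a generator $x$. As in Step 2 of Proposition \ref{pro:gain}, $|\log(b/a)|\le C(a+b)$. The half-width $b$ of one cell is the half-width $a$ of the next. Summing over cells shows that all half-widths are comparable, hence of order $1/N$. In particular $b-a=O(N^{-2})$.

Divide the identity $\int_{-a}^bt\rho(x+t)\,dt=0$ by $\rho(x)$, expand, and integrate by parts. This gives
\[
\frac{b^2-a^2}2+\int_{-a}^a\frac{a^2-t^2}2\,\phi'(x+t)\,dt=O(N^{-4}).
\]
Define $\chi_N(x+t)=\frac12(1-t^2/a^2)_+$ on the cell $C_x$. Dividing by $a^2$, we obtain
\[
\log\frac ba=-\int_{C_x}\chi_N\,\phi'+O(N^{-2}).
\]
The functions $\chi_N$ are bounded and have mean $\frac13+O(1/N)$ on each cell, so they converge weak-$*$ to $\frac13$ in $L^\infty$. Hence $\int_0^\xi(\chi_N-\frac13)\phi'\to0$. The convergence is uniform in $\xi$ by equicontinuity.

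Summing over consecutive cells shows that the half-widths are $(1+o(1))c_N\rho(x)^{-1/3}$, uniformly in $x\in\Gamma_N$, for some $c_N>0$. Counting cells gives $2Nc_N\to\int\rho^{1/3}$. Each cell has distortion $(1+o(1))(2c_N)^3/12$, and the result follows. \hfill$\Box$

\end{document}
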